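# Exponential stabilization of conservative systems by finitely many colocated actuators and sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given a skew-adjoint operator $A$ on an infinite-dimensional complex Hilbert space. We may choose any almost impedance passive system node with semigroup generator $A$ and finitely many inputs; its control and observation operators need not be admissible. We determine when the node can be chosen so that the feedback $u=-\kappa y$, with small $\kappa>0$, is exponentially stabilizing. This is possible if and only if $A$ has compact resolvents, the eigenvalues $\lambda_n$ of $iA$ form a finite union of separated sequences, and the integrals of $\sum_n(1+(x-\lambda_n)^2)^{-1}$ over the spectral gaps are uniformly bounded. If the eigenvalues are simple and separated, then two colocated channels suffice whenever some finite number does, and we estimate the attainable decay rate. One channel is not always enough, and neither is a finite number of one-channel loops acting on complementary groups of modes.

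## 1. The main results

Curtain and Weiss [4] have shown that static output feedback strongly stabilizes a large class of passive systems. Their control and observation operators may be so unbounded that they are not admissible, and this freedom raises a design question. With a bounded control operator of finite rank, a unitary group on an infinite-dimensional space cannot be made exponentially stable, see Gibson [8]. Which unitary groups can be made exponentially stable by finitely many actuators and sensors of the general kind allowed in [4]? We answer this with an explicit condition on the eigenvalues.

We use the terminology of [4]. Let $\Sigma$ be a system node with state space $X$, input and output space $U$, generating triple $(A,B,C)$ and transfer function $\mathbf G$. It is *impedance passive* if its classical trajectories satisfy
$$\|x(\tau)\|^2-\|x(0)\|^2\le 2\int_0^\tau \operatorname{Re}\langle u(t),y(t)\rangle\,dt .$$
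It is *almost impedance passive* if this becomes true when $\mathbf G$ is replaced by $\mathbf G+E$, for some bounded $E=E^*$. We then put $\kappa_0=1/\|E^+\|\in(0,\infty]$, where $E^+$ is the positive part of $E$. For $0<\kappa<\kappa_0$ the feedback $u=-\kappa y+v$ produces a contraction semigroup $\mathbb T^\kappa$. The *decay rate* of a semigroup is the negative of its growth bound.

Throughout, $X$ is an infinite-dimensional complex Hilbert space and $A$ is skew-adjoint on $X$.

**Definition 1.1.** $A$ is *stabilizable with $m$ channels* if there is an almost impedance passive system node with semigroup generator $A$ and $\dim U=m$ such that $\mathbb T^\kappa$ is exponentially stable for some $\kappa\in(0,\kappa_0)$.

Suppose that $A$ has compact resolvents. Its *frequencies* are the eigenvalues $\lambda_n$ of $iA$, listed in nondecreasing order and with multiplicity. We write $\Lambda=(\lambda_n)$. A *gap* is a component of $\mathbb R\setminus\Lambda$, possibly unbounded. We define
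$$r=\min\{k\ge1\mid \inf_n(\lambda_{n+k}-\lambda_n)>0\},\qquad 
\Gamma=\sup_{J\text{ a gap}}\ \int_J\sum_n\frac{dx}{1+(x-\lambda_n)^2},$$
with $r=\infty$ if there is no such $k$. Thus $r$ is the least number of separated sequences into which $\Lambda$ can be split.

**Theorem 1.2.** *The following statements are equivalent.*

(a) *$A$ is stabilizable with finitely many channels.*

(b) *There is a generator $\tilde A$ of an exponentially stable contraction semigroup on $X$ such that $(I-\tilde A)^{-1}-(I-A)^{-1}$ has finite rank.*

(c) *$A$ has compact resolvents, $r<\infty$ and $\Gamma<\infty$.*

*When they hold, at least $r$ channels are needed, and there is an impedance passive node with generator $A$, $C=B^*$ and $\dim U=2r$ such that $\mathbb T^\kappa$ is exponentially stable for every $\kappa>0$.*

In particular, if the frequencies are simple and separated, then either two channels suffice or no finite number does. The number $\Gamma$ also controls the speed of decay.

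**Theorem 1.3.** *Suppose that (c) holds and $\lambda_{n+1}-\lambda_n\ge1$ for all $n$. Then the two-channel node in Theorem 1.2 can be chosen so that $\mathbb T^1$ has decay rate at least $c/\Gamma$, where $c>0$ is an absolute constant. For every almost impedance passive node with generator $A$ and $m$ channels, and every $\kappa\in(0,\kappa_0)$, the decay rate $\alpha$ of $\mathbb T^\kappa$ satisfies $\min\{\alpha,1\}\le3\pi m/\Gamma$.*

The second channel cannot be dropped. In fact, Theorem 1.2 cannot be obtained by splitting the plant into one-channel subsystems.

**Theorem 1.4.** *There is an $A$ with simple integer frequencies which is stabilizable with two channels and has the following property. Whenever $\Lambda$ is split into finitely many parts, there is an infinite part such that the restriction of $A$ to the corresponding spectral subspace is not stabilizable with one channel.*

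So the bound $2r$ is sharp for $r=1$. We do not know whether it is sharp for $r\ge2$.

In the literature on colocated feedback the operator $B$ is usually given. Ammari and Tucsnak [1] and Curtain and Weiss [3] derive exponential stability from exact observability or controllability, assuming that the transfer function is bounded on a vertical line or a right half-plane. Weiss [12] studied possibly ill-posed colocated systems with a unitary semigroup and related them to inner functions. The obstruction $\Gamma=\infty$ is caused by passivity. Indeed, by Ingham's inequality every $A$ with simple separated frequencies is exactly controllable with one admissible input, and then state feedback gives any decay rate, see Komornik [10].

The closest earlier work comes from function theory. For one channel, our question leads to the problem of finding a scalar meromorphic inner function with a prescribed level set and a bounded derivative on $\mathbb R$ (see the proof of Lemma 6.2). De Branges [2, Lemma 16] asserted that this is possible for every separated sequence. Baranov found counterexamples, among them $\mathbb N$; they are described by Rupam [11]. Rupam ruled out sequences in which long dense clusters adjoin comparably long gaps. She also gave sufficient conditions, for sparse sequences and for sequences whose adjacent gaps are comparable and obey certain growth restrictions. Our proof of necessity is a quantitative, matrix-valued version of the Poisson kernel arguments of Baranov and Rupam. The main new point is that the resulting condition is sufficient once a second channel is allowed.

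Section 2 collects the known facts that we use. Necessity is proved in Section 3. In Section 4 we construct a scalar function which is to be $\det(I+\mathbf G)$, and in Section 5 we realize it with two channels. Section 6 contains examples and the proof of Theorem 1.4.

## 2. Some background on passive nodes and inner functions

The following facts are in [4, Theorems 1.2, 1.3 and Section 2].

**Proposition 2.1.** *Let $\Sigma$ be almost impedance passive and let $0<\kappa<\kappa_0$, where $\kappa_0=\infty$ if $\Sigma$ is impedance passive. The closed-loop system is well-posed, $\mathbb T^\kappa$ is a contraction semigroup, and for $v=0$ every output is in $L^2([0,\infty),U)$. For $\operatorname{Re}s>0$ and $R=(sI-A)^{-1}$, the closed-loop generating triple satisfies*
$$(sI-A^\kappa)^{-1}=R-\kappa RB(I+\kappa\mathbf G)^{-1}CR,\tag{2.1}$$
$$(sI-A^\kappa)^{-1}B^\kappa=RB(I+\kappa\mathbf G)^{-1},\qquad C^\kappa(sI-A^\kappa)^{-1}=(I+\kappa \mathbf G)^{-1}CR.\tag{2.2}$$
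*If $C(sI-A)^{-1}x\equiv0$ only for $x=0$, then $\mathbb T^\kappa$ is weakly stable.*

We use two standard tests [6, Section V.1]. A semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on the right half-plane (Gearhart–Prüss), or if all its trajectories are in $L^2$ (Datko).

We work with $H=iA$ and $z=is$, so that $\operatorname{Re}s>0$ corresponds to the upper half-plane $\mathbb C_+$. We write $F^\#(z)=\overline{F(\bar z)}$ and $P_y(x)=y/(\pi(x^2+y^2))$.

Let $(e_n)$ be an orthonormal basis with $He_n=\lambda_ne_n$, where $|\lambda_n|\to\infty$. Take a Hermitian matrix $M_0$ and vectors $b_n\in\mathbb C^m$ with $\sum\|b_n\|^2/(1+\lambda_n^2)<\infty$, and put
$$M(z)=M_0+\sum_n\Big(\frac1{\lambda_n-z}-\frac{\lambda_n}{1+\lambda_n^2}\Big)b_nb_n^* .\tag{2.3}$$
Then
$$Bu=\sum_n\langle u,b_n\rangle e_n,\qquad C=B^*,\qquad \mathbf G(s)=-iM(is)$$
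define a system node with generator $A$, which we call the *node of $M$*. Since $\mathbf G+\mathbf G^*=0$ on $i\mathbb R\cap\rho(A)$, it is impedance passive [4, Remark 3.10].

An analytic matrix function with $\operatorname{Im}M\ge0$ on $\mathbb C_+$ has the Herglotz representation [7]
$$M(z)=M_0+M_1z+\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)d\Omega(t),\tag{2.4}$$
where $M_0=M_0^*$, $M_1=\lim_{y\to\infty}M(iy)/(iy)\ge0$, and $\Omega\ge0$ is a matrix measure for which $(1+t^2)^{-1}$ is integrable.

Finally, suppose that $\theta$ is meromorphic in $\mathbb C$, bounded in $\mathbb C_+$ and unimodular on $\mathbb R$. Then $\theta$ is a Blaschke product times an exponential, see [11, Section 1.1]. If its zeros are $x_k+iy_k$, then $\theta=e^{2i\phi}$ on $\mathbb R$, where
$$\phi'(x)=a_0+\pi\sum_kP_{y_k}(x-x_k),\qquad a_0\ge0.\tag{2.5}$$

## 3. The necessity of the gap condition

**Proposition 3.1.** *Suppose that (b) holds with rank $m$, and that the decay rate is at least $\alpha\in(0,1]$. Then $A$ has compact resolvents, $r\le m$ and $\Gamma\le3\pi m/\alpha$.*

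*Proof.* (a) Put $T=i\tilde A$. Then $\rho(T)$ contains the half-plane $\operatorname{Im}z>-\alpha$, and there is $d>0$ such that $\|(T-\omega)x\|\ge d\|x\|$ for all $\omega\in\mathbb R$ and $x\in\mathcal D(T)$. The operators $T$ and $H$ agree on a subspace of codimension $m$ in $\mathcal D(H)$. Hence the spectral subspace of $H$ for $[\omega-d/2,\omega+d/2]$ has dimension at most $m$. It follows that $A$ has compact resolvents and $\lambda_{n+m}-\lambda_n>d$.

(b) The operator $V_0=(H+i)(H-i)^{-1}$ is unitary, $V=(T+i)(T-i)^{-1}$ is a contraction, and $V-V_0$ has rank $m$. The fixed vectors of a contraction form a reducing subspace, so
$$V_0^*V=I-W(I-K)W^*,$$
where $W:\mathbb C^m\to X$ is isometric, $\|K\|\le1$ and $I-K$ is invertible. Put
$$Z=(I+K)(I-K)^{-1},\qquad M(z)=W^*(I+zH)(H-z)^{-1}W,\qquad \Delta=\det(Z-iM).$$
Then $\operatorname{Re}Z\ge0$, $M$ has the form (2.3), and $\operatorname{Im}M>0$ on $\mathbb C_+$. For $w=(z+i)/(z-i)$ we have $W^*V_0(V_0-w)^{-1}W=\frac12(I+iM(z))$, whence
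$$\det\big(I+(V-V_0)(V_0-w)^{-1}\big)=2^{-m}\det(I-K)\,\Delta(z).$$
By the Weinstein–Aronszajn formula [9, Theorem IV.6.2], the order of the left side at $w\ne1$ is the algebraic multiplicity of $w$ for $V$ minus that for $V_0$. So $\Delta$ has no zeros in $\operatorname{Im}z>-\alpha$, and each frequency is a pole of $\Delta$ whose order equals its multiplicity.

(c) Let $Z_0=\operatorname{Re}Z$ and $N=Z_0^{1/2}(Z-iM)^{-1}Z_0^{1/2}$. On $\mathbb C_+$ we have $\operatorname{Re}(Z-iM)\ge Z_0$. This gives $\operatorname{Re}N\ge N^*N$, that is, $\|2N-I\|\le1$. Since $Z^*+iM=2Z_0-(Z-iM)$, the function
$$\Delta^\#/\Delta=\det(2N-I)$$
is bounded by $1$ on $\mathbb C_+$. Thus $\Delta^\#/\Delta=e^{2i\phi}$ on $\mathbb R$, and (2.5) holds with all $y_k\ge\alpha$. For $y\ge\alpha$ we have $P_1*P_y=P_{1+y}\le(2/\alpha)P_y$, so
$$P_1*\phi'\le(2/\alpha)\,\phi'.\tag{3.1}$$

For $z\in\mathbb C_+$ the eigenvalues of $Z-iM(z)$ have positive real parts. Hence $\Delta$ has a continuous argument there with $|\arg\Delta|\le\pi m/2$. Along $\mathbb R$ this argument has derivative $-\phi'$ in the gaps and jumps by $k\pi$ at a pole of order $k$. So every bounded interval $J$ with endpoints outside $\Lambda$ satisfies
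$$\Big|\int_J\phi'\,dx-\pi\,\#\{n\mid\lambda_n\in J\}\Big|\le\pi m.\tag{3.2}$$

(d) Let $J$ be a compact subinterval of a gap and put $h(t)=\int_J(1+(x-t)^2)^{-1}dx$. Then $0<h<\pi$, and the sets $\{h>v\}$, $v>0$, are bounded intervals or empty. We apply (3.2) to them and integrate over $v\in(0,\pi)$. Then we use (3.1), and (3.2) for $J$. This gives
$$\pi\sum_nh(\lambda_n)\le\pi^2m+\int h\phi'\,dt=\pi^2m+\pi\int_JP_1*\phi'\,dx\le\pi^2m\Big(1+\frac2\alpha\Big).$$
Letting $J$ exhaust the gap, we obtain $\Gamma\le3\pi m/\alpha$. ∎

**Remark 3.2.** Condition (c) for $A\oplus0$ on $X\oplus\mathbb C^k$ implies (c) for $A$. Hence (c) remains necessary if we add a finite-dimensional dynamic controller, provided that the closed-loop semigroup is contractive on $X\oplus\mathbb C^k$.

## 4. Construction of the closed-loop determinant

In this section $\Lambda=(\lambda_n)$ is indexed by $n\in\mathbb Z$ or by $n\ge0$, and
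$$\lambda_0=0,\qquad\lambda_{n+1}-\lambda_n\ge1,\qquad\Gamma<\infty.\tag{4.1}$$
The two endpoints of any bounded gap already give $\Gamma\ge\pi/2$.

**Proposition 4.1.** *Under (4.1) there is a function $\Delta$, meromorphic in $\mathbb C$, such that:*

(i) *the poles of $\Delta$ are exactly the points of $\Lambda$, and they are simple;*

(ii) *$|\arg\Delta|\le9\pi/10$ and $\operatorname{Re}\sqrt\Delta\ge3/2$ on $\mathbb C_+$;*

(iii) *$\Delta^\#/\Delta$ is bounded for $\operatorname{Im}z\ge-c_0/\Gamma$, where $c_0>0$ is an absolute constant;*

(iv) *$\liminf_{y\to\infty}|\Delta(iy)|/y=0$.*

If we simply place a zero under each pole, the argument is in general unbounded. We start instead from $1/(1-\theta)$, with $\theta$ inner, which has a bounded argument but poles in the wrong places. We exchange each wrong pole for poles at both ends of its gap and one new zero. This exchange can only increase the modulus on the real line outside the gap, so the residues stay bounded below however many exchanges we make.

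We fix a small absolute constant $\varepsilon>0$ and put $\delta=\varepsilon^2/\Gamma\le\varepsilon^2$. The constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. Let $\beta\in\{0,\frac\varepsilon{10},\frac{2\varepsilon}{10},\frac{3\varepsilon}{10}\}$; it will be chosen in Lemma 4.4. Let $\theta$ be the Blaschke product with zeros $z_n=\lambda_n+i\delta$, normalized so that $\theta=e^{2i\phi}$ on $\mathbb R$ with $\phi(0)=\beta$. Then
$$\phi'(x)=\sum_n\frac{\delta}{(x-\lambda_n)^2+\delta^2}.$$
The terms that do not come from the endpoints of a gap have total integral at most $2\delta\Gamma=2\varepsilon^2$ over that gap. So if $x$ lies in a gap with endpoint $\lambda_n$, at distance at least $1/4$ from the other endpoint (if any), then
$$\phi(x)=\phi(\lambda_n)+\arctan\frac{x-\lambda_n}\delta+O(\varepsilon^2).\tag{4.2}$$
Taking for $x$ the midpoint of a gap, we get
$$\phi(\lambda_{n+1})=\phi(\lambda_n)+\pi+O(\varepsilon^2).\tag{4.3}$$

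We call the solutions of $\theta=1$ *roots*. They are real and simple, and they are given by $\phi\in\pi\mathbb Z$. A root $\mu$ is *close to $\lambda_n$* if $|\mu-\lambda_n|\le\varepsilon\delta$. It is *free* if it is close to no point of $\Lambda$. Let $k_n$ be the number of roots close to $\lambda_n$ plus the number of free roots in the two gaps adjoining $\lambda_n$.

**Lemma 4.2.** *At most one root is close to each $\lambda_n$. A bounded gap contains at most one free root, and an unbounded gap contains none. If a gap contains a free root, then at most one of its endpoints has a close root. Finally, $k_n\le2$.*

*Proof.* Put $e=\varepsilon\delta$. By (4.2) and (4.3), the increments of $\phi$ on
$$[\lambda_n-e,\lambda_n+e],\quad[\lambda_n+e,\lambda_{n+1}-e],\quad[\lambda_n-e,\lambda_{n+1}+e],\quad[\lambda_{n-1}+e,\lambda_{n+1}-e]$$
are $2\varepsilon$, $\pi-2\varepsilon$, $\pi+2\varepsilon$ and $2\pi-2\varepsilon$, up to $O(\varepsilon^2)$. So these intervals contain at most $1,1,2$ and $2$ roots, respectively. An unbounded gap can only be $(-\infty,0)$. In that case $-\pi<\phi(x)\le\beta-\varepsilon+O(\varepsilon^2)<0$ for $x\le-e$. ∎

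We now attach a rational function to each root.

*Free roots.* Let $\mu$ be a free root in the gap $(a,b)$. Put
$$d=\min\{\mu-a,\ b-\mu,\ 1/4\},\qquad a'=a+d,\qquad b'=b-d.$$
Then $\mu\in[a',b']$ and $a'b'>0$. Define $\mu^*\in[a',b']$ by $1/\mu+1/\mu^*=1/a'+1/b'$, and let $f_\mu=f_{\mu,1}f_{\mu,2}$, where
$$f_{\mu,1}(z)=\frac{(z-a')(z-b')}{(z-a)(z-b)}=1+\frac{d(b-a-d)}{(z-a)(z-b)},\qquad
f_{\mu,2}(z)=\frac{(1-z/\mu)(1-z/\mu^*)}{(1-z/a')(1-z/b')}.$$
If $d<1/4$, then $\{\mu,\mu^*\}=\{a',b'\}$ and $f_{\mu,2}=1$. In all cases, for real $x$ the numerator of $f_{\mu,2}$ exceeds its denominator by $x^2\big(\frac1{\mu\mu^*}-\frac1{a'b'}\big)\ge0$. Therefore
$$f_\mu(x)\ge1\qquad\text{for all }x\in\mathbb R\setminus[a,b].\tag{4.4}$$
Let $\mu_1\le\mu_2$ be the points $\mu,\mu^*$ in increasing order. For $z\notin[a,b]$ we have, with some $c_\mu>0$,
$$f_\mu(z)=c_\mu\frac{(z-\mu_1)(z-\mu_2)}{(z-a)(z-b)}=c_\mu\exp\Big[\Big(\int_a^{\mu_1}-\int_{\mu_2}^b\Big)\frac{dt}{t-z}\Big],\tag{4.5}$$
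$$|f_{\mu,1}(z)-1|\le\frac14\int_a^b\frac{dt}{|t-z|^2},\qquad|\log f_{\mu,2}(z)|\le\int_{a+1/4}^{b-1/4}\Big|\frac1{t-z}-\frac1t\Big|dt.\tag{4.6}$$
The last estimate comes from the formula
$$\log f_{\mu,2}(z)=\Big(\int_{a'}^{\mu_1}-\int_{\mu_2}^{b'}\Big)\Big(\frac1{t-z}-\frac1t\Big)dt.\tag{4.7}$$

*Close roots.* Let $\mu=\lambda_n+t$ be close to $\lambda_n$. If $k_n=1$, put $x_n=\lambda_n$. If $k_n=2$, then an adjoining gap contains a free root $\nu$, and we put $x_n=\nu^*$. Define
$$g_\mu(z)=\frac{(z-\mu)(z-x_n+t)}{(z-\lambda_n)(z-x_n)}=\exp\int_0^t\Big(\frac1{z-x_n+v}-\frac1{z-\lambda_n-v}\Big)dv .$$
The points $x_n-v$ and $\lambda_n+v$ lie in $I_n=(\lambda_{n-1},\lambda_{n+1})$, where $I_0=(-1,\lambda_1)$ in the one-sided case. Hence
$$|\log g_\mu(z)|\le\varepsilon\delta\int_{I_n}\frac{dx}{|x-z|^2},\qquad\text{and so}\qquad\sum_\mu|\log g_\mu(z)|\le\frac{2\pi\varepsilon\delta}{\operatorname{Im}z}\quad\text{on }\mathbb C_+.\tag{4.8}$$

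By (4.6) and (4.8), the product $\Pi$ of all the $f_\mu$ and $g_\mu$ converges to a meromorphic function in $\mathbb C$, real on $\mathbb R$. We put
$$\Psi=\frac{\Pi}{1-\theta}.$$
On $\mathbb C_+$ we define $\arg\Psi$ using the exponential formulas for $f_\mu$ and $g_\mu$ and the principal argument of $1-\theta$. Here $|\arg f_\mu(z)|$ and $|\arg g_\mu(z)|$ are at most the angles under which $(a,b)$ and $I_n$ are seen from $z$. Thus $|\arg\Psi|\le4\pi$ on $\mathbb C_+$.

**Lemma 4.3.** *All poles of $\Psi$ lie in $\Lambda$ and have order at most two. Its nonreal zeros are the points $\lambda_n-i\delta$, and they are simple. Moreover, for all $n$,*
$$|\Psi(z_n)|\ge1/5,\qquad|\arg\Psi(z_n)|\le6/5 .$$

*Proof.* (a) The poles of $1/(1-\theta)$ are cancelled by the factors $z-\mu$. By Lemma 4.2, each $\nu^*$ serves as $x_n$ at most once, and then the factor $z-x_n$ in the denominator of $g_\mu$ is cancelled by $f_\nu$. The factor $z-\lambda_n$ occurs $k_n$ times in the denominators, with one extra occurrence possible only if $k_n=1$. This proves the first statement. The nonreal zeros of $\Psi$ are the poles of $\theta$. Note also that $\Psi(z_n)=\Pi(z_n)$, because $\theta(z_n)=0$.

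(b) The product of the $f_\mu$ whose gaps do not adjoin $\lambda_n$ is at least $1$ at $\lambda_n$, by (4.4). By (4.5), its logarithmic derivative has modulus at most $2$ on the segment $[\lambda_n,z_n]$. So its modulus at $z_n$ is at least $e^{-2\delta}$.

Let $\mu$ be a free root in the gap to the right of $\lambda_n$, and put $x=\lambda_n-\delta$. For $t\ge\lambda_n$ we have $|x-t|/\sqrt2\le|z_n-t|\le|x-t|$. Hence $|f_\mu(z_n)|\ge f_\mu(x)/2\ge1/2$. The gap to the left is treated in the same way. Together with (4.8), this gives $|\Psi(z_n)|\ge\frac14e^{-2\delta-2\pi\varepsilon}\ge\frac15$.

(c) Let $l^+$ be the length of the interval of integration in (4.5) that starts at $\lambda_n$, and let $l^-$ be the length of the one that ends at $\lambda_n$. We put $l^\pm=0$ if the corresponding gap has no free root. All the other intervals of integration are at distance at least $1/4$ from $\lambda_n$. Thus, by (4.5) and (4.8),
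$$\arg\Psi(z_n)=\arctan\frac{l^+}\delta-\arctan\frac{l^-}\delta+O(\varepsilon).\tag{4.9}$$

We claim that if one of $l^\pm$ is at least $2\delta$, then the other is at least $\delta$. If the gap in question has a free root $\mu$, then $\min\{l^\pm,\frac14\}=\min\{\operatorname{dist}(\mu,\Lambda),\frac14\}$. Put $\rho=\operatorname{dist}(\phi(\lambda_n),\pi\mathbb Z)$. By (4.2) and (4.3), every root $\mu$ in a gap adjoining $\lambda_n$ satisfies
$$\arctan\big(\operatorname{dist}(\mu,\Lambda)/\delta\big)=\rho+O(\varepsilon^2).\tag{4.10}$$
If one of $l^\pm$ is at least $2\delta$, it follows that $\rho\ge\arctan2-O(\varepsilon^2)>1$. Then $n\ne0$, so both adjoining gaps are bounded. By (4.3), each of them contains a root. By (4.10), these roots are at distance more than $\delta$ from $\Lambda$. This proves the claim.

By the claim, the difference of arctangents in (4.9) has modulus at most $\arctan2<1.11$. ∎

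The next lemma will exclude the term $M_1z$ in (2.4), which a system node cannot produce.

**Lemma 4.4.** *For at least one of the four values of $\beta$ we have $\liminf_{y\to\infty}|\Psi(iy)|/y=0$.*

*Proof.* We estimate the product of the four numbers $|\Psi(iy)|$ for $y\ge1$. The factors $f_{\mu,1}$ and $g_\mu$ have a bounded product, by (4.6) and (4.8).

The factor $f_{\mu,2}$ differs from $1$ only if $\mu\in(a+\frac14,b-\frac14)$. On this interval $\phi$ varies by $O(\varepsilon^2)$, so in a given gap this happens for at most one $\beta$. By (4.7), the product of all the $|f_{\mu,2}(iy)|$, over all four $\beta$, is at most
$$\exp\int_{|t|\ge1/4}\frac{y^2\,dt}{|t|(t^2+y^2)}=1+16y^2 .$$

The four functions $\theta$ are $e^{2i\beta}$ times a fixed function. So for each $y$, at most one of the four numbers $|1-\theta(iy)|$ is less than $\varepsilon/20$. Each function $1/(1-\theta)$ has positive real part, and hence grows at most linearly in $y$.

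Altogether, the product is at most a constant times $y^3$. The smallest of its four factors is therefore at most a constant times $y^{3/4}$. ∎

We fix such a $\beta$ and define
$$L(z)=\prod_n\frac{(z-\lambda_n+i\delta)^2}{(z-\lambda_n)(z-\lambda_n+2i\delta)},\qquad F(z)=L(z)\,\Psi(z+i\delta).$$
With $w=z-\lambda_n$, the $n$th factor of $L$ is $1-\delta^2/(w(w+2i\delta))$. We use the branch of its logarithm that vanishes at infinity. If $\lambda_n$ is a point of $\Lambda$ nearest to $z$, then the logarithm of the product of the other factors is $O(\delta^2)$, and so is its derivative.

**Lemma 4.5.** *The poles of $F$ are exactly the points of $\Lambda$. They are simple, and the residues have modulus at least $\delta/11$. On $\mathbb C_+$ we have $|F^\#|\le|F|$ and $|\arg F|\le9\pi/10$. If $|\operatorname{Im}z|\le\delta/2$ and $\lambda_n$ is a point of $\Lambda$ nearest to $z$, then*
$$\frac{F'(z)}{F(z)}=-\frac1{z-\lambda_n}+O(1/\delta).\tag{4.11}$$

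*Proof.* By Lemma 4.3, the double zeros of $L$ cancel the poles of $\Psi(z+i\delta)$, and the zeros of $\Psi(z+i\delta)$ cancel the poles of $L$ at $\lambda_n-2i\delta$. The residue of $F$ at $\lambda_n$ is $\frac{i\delta}2\Psi(z_n)(1+O(\delta^2))$. Since $\arg\Psi$ is harmonic and bounded by $4\pi$, we have $\Psi'/\Psi=O(1/\operatorname{Im}z)$ on $\mathbb C_+$. This gives (4.11).

Let $\tau$ be the counting measure of $\Lambda$. Let $\sigma$ be the measure that gives each real point the order of $\Psi$ there, negative at poles. By Lemma 4.3, $2\tau+\sigma\ge0$, and by construction this measure has mass $O(1)$ on every unit interval.

On $\mathbb R$ the function $\Pi$ is real, and $1/(1-\theta)=ie^{-i\phi}/(2\sin\phi)$. So the boundary function of $\arg\Psi$ has distributional derivative $-\phi'-\pi\sigma=-\pi P_\delta*\tau-\pi\sigma$. Being bounded, $\arg\Psi$ is the Poisson integral of its boundary function. Hence, for $x\notin\Lambda$,
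$$\frac d{dx}\arg\Psi(x+i\delta)=-\pi P_{2\delta}*\tau-\pi P_\delta*\sigma,\qquad\frac d{dx}\arg L(x)=\pi P_{2\delta}*\tau-2\pi P_\delta*\tau .$$
Adding these, we obtain
$$\frac d{dx}\arg F(x)=-\pi P_\delta*(2\tau+\sigma)\le0.\tag{4.12}$$
Consider the Blaschke product with zeros $x+i\delta$, the multiplicities being given by $2\tau+\sigma$. By (2.5) and (4.12), it agrees with $F^\#/F$ on $\mathbb R$ up to a unimodular constant, and hence everywhere. So $|F^\#|\le|F|$ on $\mathbb C_+$.

The limits of $\arg F$ at $\lambda_n\pm0$ are $\pm\frac\pi2+\arg\Psi(z_n)+O(\delta^2)$. By Lemma 4.3 they have modulus less than $9\pi/10$. If $(-\infty,0)$ is a gap, then $\arg L(x)$ and $\arg\Pi(x+i\delta)$ tend to zero as $x\to-\infty$, so that $\limsup_{x\to-\infty}|\arg F(x)|\le\pi/2$. By (4.12), $\arg F$ is monotone in each gap. Therefore $|\arg F|\le9\pi/10$ on $\mathbb R\setminus\Lambda$. Since $\arg F$ is bounded and harmonic, the same bound holds on $\mathbb C_+$. ∎

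The function $F$ may still be small in the middle of a long gap. Adding a constant removes this defect without creating zeros near $\mathbb R$.

*Proof of Proposition 4.1.* Put $\Delta=300(1+F)$. Properties (i) and (iv) follow from Lemmas 4.5 and 4.4. On $\mathbb C_+$ we have $|\arg(1+F)|\le9\pi/10$ and $|1+F|\ge\sin\frac\pi{10}\,\max\{1,|F|\}$. Thus
$$\operatorname{Re}\sqrt\Delta\ge\Big(300\sin\frac\pi{10}\Big)^{1/2}\cos\frac{9\pi}{20}>\frac32,$$
which is (ii). Since $|F^\#|\le|F|$, we also see that $\Delta^\#/\Delta$ is bounded on $\mathbb C_+$.

Now let $|\operatorname{Im}z|\le\varepsilon^2\delta$, $z\notin\Lambda$. Integrating (4.11) for the function $(z-\lambda_n)F(z)$ from $z$ to $\bar z$ gives $|F(\bar z)|\le2|F(z)|$. We distinguish two cases.

If $|z-\lambda_n|\le\varepsilon\delta$ for some $n$, then (4.11) and the bound on the residue give $|F(z)|\ge e^{-O(\varepsilon)}/(11\varepsilon)\ge2$.

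Otherwise $\operatorname{dist}(\operatorname{Re}z,\Lambda)\ge\varepsilon\delta/2$. By (4.11), $\log F$ changes by $O(\varepsilon)$ between $\operatorname{Re}z$ and $z$, so $|\arg F(z)|\le19\pi/20$.

In both cases $|1+F(z)|\ge\sin\frac\pi{20}\,\max\{1,|F(z)|\}$. This proves (iii) with $c_0=\varepsilon^4$. ∎

## 5. Stabilization with two channels

For scalar $M$, the function $1-iM$ has real part $1$ on $\mathbb R$, so our $\Delta$ is in general not of this form. For $2\times2$ matrices, the inequality in (ii) takes the place of this equality. The proof is a spectral factorization in the spirit of Darlington synthesis [5].

**Lemma 5.1.** *Let $\Delta$ be as in Proposition 4.1. Then $\Delta=\det(I-iM)$ for some $M$ of the form (2.3), with $m=2$ and all $b_n\ne0$.*

*Proof.* Put $p=(\Delta+\Delta^\#)/2$ and $q=i(\Delta-\Delta^\#)/2$, so that $\Delta=p-iq$. Let $g=q^2/4+p-1$. On $\mathbb R\setminus\Lambda$ the functions $p,q$ are real. Writing $\sqrt\Delta=u+iv$ there, we find
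$$g=(u^2-1)(1+v^2)>0.$$
By (ii) and (iii), the functions $1/\Delta$, $p/\Delta$, $q/\Delta$ and $g/\Delta^2$ are in $H^\infty(\mathbb C_+)$. Factor $g/\Delta^2=\vartheta h^2$, with $\vartheta$ inner and $h\in H^\infty$ outer. Put $f_1=\Delta h$ and $f_2=\Delta\vartheta h$. Then $f_1f_2=g$, and $|f_1|=|f_2|$ almost everywhere on $\mathbb R$. As $g>0$, it follows that $f_2=\overline{f_1}$ almost everywhere on $\mathbb R$.

On $\mathbb C_+$ define
$$M=\begin{bmatrix}q/2&f_1\\ f_2&q/2\end{bmatrix}.$$
Then $\det(I-iM)=(1-iq/2)^2+g=\Delta$, and by Cramer's rule $(I-iM)^{-1}$ is bounded. Hence $(I+iM)(I-iM)^{-1}=2(I-iM)^{-1}-I$ is bounded and analytic. Its boundary values are unitary, because those of $M$ are Hermitian. So it is contractive on $\mathbb C_+$, which means that $\operatorname{Im}M\ge0$.

Now use (2.4). The trace of $M$ is $q$, which is analytic and real on $\mathbb R\setminus\Lambda$. So $\operatorname{tr}\Omega$, and hence $\Omega$, is carried by $\Lambda$. Since $q/\Delta$ is bounded, (iv) gives $\operatorname{tr}M_1=0$, so $M_1=0$. Finally, $\det(I-iM)$ has a pole of order exactly one at $\lambda_n$. Hence $\Omega(\{\lambda_n\})$ is neither zero nor invertible, and it equals $b_nb_n^*$ with $b_n\ne0$. ∎

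**Lemma 5.2.** *Let the frequencies be simple and let $M$ be as in (2.3), with all $b_n\ne0$. Suppose that $\det(I+iM)/\det(I-iM)$ is bounded for $\operatorname{Im}z\ge-\eta$, where $\eta>0$. Then, for the node of $M$, the semigroup $\mathbb T^1$ has decay rate at least $\eta/2$, and $\mathbb T^\kappa$ is exponentially stable for every $\kappa>0$.*

*Proof.* (a) Put $T=iA^1$, $\gamma(z)=(H-z)^{-1}B$ and
$$R_\pm(z)=(H-z)^{-1}-\gamma(z)(M(z)\pm i)^{-1}\gamma(\bar z)^*.$$
By (2.1), $(T-z)^{-1}=R_+(z)$ on $\mathbb C_+$. So $T$ has compact resolvents, and this identity between meromorphic functions holds in all of $\mathbb C$. Because $\mathbb T^1$ is contractive and $R_-(z)=R_+(\bar z)^*$, we have $\|R_\pm(z)\|\le1/|\operatorname{Im}z|$ for $\pm\operatorname{Im}z>0$.

If $C(sI-A)^{-1}x\equiv0$, then taking residues gives $\langle x,e_n\rangle b_n=0$ for all $n$, so $x=0$. By Proposition 2.1, $\mathbb T^1$ is weakly stable. Hence $T$ has no real eigenvalues, and $\mathbb R\subset\rho(T)$.

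(b) From (2.3) we get
$$\|(M(z)+i)u\|^2-\|(M(z)-i)u\|^2=4\operatorname{Im}z\,\|\gamma(z)u\|^2.\tag{5.1}$$
Let $-\eta\le\operatorname{Im}z<0$. By (5.1) at $z$ and at $\bar z$, both $\gamma(z)(M(z)-i)^{-1}$ and $(M(z)-i)^{-1}\gamma(\bar z)^*$ have norm at most $(4|\operatorname{Im}z|)^{-1/2}$.

By hypothesis, $S=(M-i)(M+i)^{-1}$ exists at such $z$ and has a bounded determinant. By (5.1), $S^{-1}$ is a contraction, so $\|S\|\le|\det S|$. Since
$$R_+(z)-R_-(z)=2i\,\gamma(z)(M(z)-i)^{-1}S(z)(M(z)-i)^{-1}\gamma(\bar z)^*,$$
there is a constant $c_1$ such that $\|R_+(z)\|\le c_1/|\operatorname{Im}z|$ for all nonreal $z$ with $\operatorname{Im}z\ge-\eta$.

We remove the factor $1/|\operatorname{Im}z|$ by a standard use of the maximum principle. For real $x$, on the circle $|z-x|=\eta$ we have $|1-(z-x)^2/\eta^2|=2|\operatorname{Im}z|/\eta$. So the analytic function $(1-(z-x)^2/\eta^2)R_+(z)$ is bounded by $2c_1/\eta$ inside this circle. It follows that $R_+$ is bounded for $\operatorname{Im}z\ge-\eta/2$. The Gearhart–Prüss theorem now gives the stated decay rate.

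(c) Let $\kappa>0$ and $x\in X$. By (2.1) and (2.2),
$$(sI-A^\kappa)^{-1}x=(sI-A^1)^{-1}x+(1-\kappa)(sI-A^1)^{-1}B^1\,C^\kappa(sI-A^\kappa)^{-1}x .$$
The function $(sI-A^1)^{-1}B^1$ is bounded for $\operatorname{Re}s>0$, since $B^1$ is admissible for an exponentially stable semigroup. The functions $(sI-A^1)^{-1}x$ and $C^\kappa(sI-A^\kappa)^{-1}x$ are in the Hardy space $H^2$, by part (b) and Proposition 2.1. So the left side is in $H^2$, and $t\mapsto\mathbb T_t^\kappa x$ is in $L^2$. Datko's theorem completes the proof. ∎

*Proof of Theorems 1.2 and 1.3.* By Proposition 2.1, (a) implies (b) with rank at most $\dim U$. Proposition 3.1 shows that (b) implies (c). It also gives the lower bound $r$ for the number of channels and the upper bound for the decay rate.

Assume (c), first with $r=1$. Then $\Lambda=b\pm a\Lambda_0$, where $a>0$, $b\in\mathbb R$ and $\Lambda_0$ satisfies (4.1); an affine change of variable does not affect the finiteness of $\Gamma$. Under the hypothesis of Theorem 1.3 we take $a=1$, and then $\Gamma$ is unchanged. Let $M$ be given by Lemma 5.1 for $\Lambda_0$, so that $\det(I+iM)=\Delta^\#$. The function $\pm M(\pm(z-b)/a)$ has the form (2.3) for $\Lambda$. By (iii), it satisfies the hypothesis of Lemma 5.2 with $\eta=ac_0/\Gamma(\Lambda_0)$. This settles the case $r=1$ and proves Theorem 1.3.

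For general $r$, split $\Lambda$ into the $r$ separated sequences $(\lambda_{j+rn})_n$. Up to finitely many points, each gap of such a sequence is a union of at most $r$ gaps of $\Lambda$. So its gap integrals are at most $r\Gamma$. We split $X$ accordingly and take the direct sum of the $r$ two-channel nodes. ∎

## 6. Examples, and systems for which one channel is not enough

A point at distance $t$ from a gap $J$ contributes at most $\min\{\pi/2,\,1/t,\,|J|/t^2\}$ to the integral over $J$ in the definition of $\Gamma$. Consequently, if the frequencies are at least $1$ apart, then
$$\text{the points at distance at least }t\ge1\text{ from }J\text{ contribute at most }4|J|/t\text{ in total.}\tag{6.1}$$

**Example 6.1.** (a) Suppose that $\Lambda$ is indexed by $\mathbb Z$, all gaps have length at least $1$, and the lengths of adjacent gaps differ by a factor of at most $q$. Then (6.1) gives $\Gamma\le\pi+4q$. So two channels suffice, without the growth restrictions imposed in [11] for one channel.

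(b) If $\Lambda$ is bounded below, the unbounded gap imposes the condition $\sum1/(1+|\lambda_n|)<\infty$. Thus the quantum harmonic oscillator, with $\lambda_n=n+\frac12$ for $n\ge0$, is not stabilizable with any finite number of channels. For one channel this is Baranov's example.

(c) Let $\Lambda=\{0,-1,-2,\dots\}\cup\{t_1,t_2,\dots\}$, with $t_1\ge1$ and $t_{k+1}\ge2t_k$. The integral over $(t_k,t_{k+1})$ is $\log(t_{k+1}/t_k)+O(1)$. So $A$ is stabilizable with finitely many channels if and only if $t_{k+1}/t_k$ is bounded.

With one channel there is a further obstruction.

**Lemma 6.2.** *Suppose that $A$ is stabilizable with one channel. Then there is $c>0$, and in each bounded gap there is a marked point at distance at least $c$ from $\Lambda$, with the following property. For every $D>0$ there is $C_D$ such that*
$$\sum_{\lambda_n<x}\frac{x'-x}{(x-\lambda_n)(x'-\lambda_n)}\le C_D\sum_{x<\lambda_n<x'}\Big(\frac1{\lambda_n-x}+\frac1{x'-\lambda_n}\Big)\tag{6.2}$$
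*whenever $x<x'$ are marked points and every $\lambda_n\in(x,x')$ is an endpoint of a gap of length at most $D$.*

*Proof.* We use the proof of Proposition 3.1 with $m=1$. The frequencies are simple and separated. We have $\operatorname{Re}Z>0$, since otherwise $\phi$ would be constant, contradicting (3.2). Replacing $M$ by $(M-\operatorname{Im}Z)/\operatorname{Re}Z$, we may assume that $Z=1$. Then $M=\tan\phi$ on $\mathbb R$, and its poles are the $\lambda_n$. Thus $w_n=|b_n|^2$ equals $1/\phi'(\lambda_n)$. The increment of $\phi$ is $\pi$ on a bounded gap and at most $\pi$ on an unbounded one.

By (2.5), $|\phi''|\le\phi'/\alpha$. Since the gaps are not arbitrarily short, it follows that $\phi'$ is bounded. It also follows that $\phi'\ge\pi e^{-D/\alpha}/D$ on every gap of length at most $D$. So $\inf w_n>0$, and $w_n\le De^{D/\alpha}/\pi$ at the endpoints of such a gap.

We mark the zero of $M$ in each bounded gap. Its distance from $\Lambda$ is at least $\pi/(2\sup\phi')$. For two marked points,
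$$0=M(x')-M(x)=\sum_n\frac{w_n(x'-x)}{(\lambda_n-x)(\lambda_n-x')}.$$
The only negative terms are those with $x<\lambda_n<x'$, and (6.2) follows. ∎

**Example 6.3.** Let
$$\Lambda=\{0,-1,-2,\dots\}\cup\{2^k,\ 2^k+1\mid k\ge1\}.$$
By (6.1) we have $\Gamma<\infty$, so two channels suffice. For $x\in(2,3)$, $x'\in(2^k,2^k+1)$ and $D=1$, the left side of (6.2) tends to infinity with $k$, while the right side stays bounded. So one channel does not suffice.

Theorem 1.4 is obtained by nesting this example.

*Proof of Theorem 1.4.* (a) Let $\mathcal Q$ be the family of finite nonempty sets $Q\subset\mathbb Z$ whose gap integrals are less than $53$ for bounded gaps and at most $18$ for the two unbounded gaps. This family is countable and contains $\{0\}$.

Let $Q\in\mathcal Q$, with $Q\subset[-D,D]$ and $D\ge1$. Take integers $N>p$ with $2^p\ge16D$. Define the *pieces*
$$Y_k=2^k+Q\quad(p\le k<N),\qquad Y_k=\{2^k\}\quad(0\le k<p\ \text{ and }\ k=N).$$
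Let $Q[N]$ be the union of $\{0,1,\dots,2^N\}\cup\bigcup_k(2^N+Y_k)$ and its reflection in $0$. We check that $Q[N]\in\mathcal Q$ for all $N>p$, provided that $p=p(Q)$ is large enough.

- A gap of length $1$ has integral at most $\pi$.
- For a gap $J$ between consecutive pieces, these two pieces contribute at most $36$. All other points are at distance at least $\max\{1,|J|/4\}$, so by (6.1) they contribute at most $16$.
- For a gap inside a piece, the piece contributes less than $53$. By (6.1), the other points contribute at most $8D/2^{p-2}$, which is as small as we wish.
- For an unbounded gap, its endpoint contributes $\pi/2$. There are at most $2^{N+2}$ other points, at distance at least $2^{N-2}$, and they contribute at most $16$.

(b) Let $Q_1,Q_2,\dots$ be a list containing each member of $\mathcal Q$ infinitely often. Place integer translates of these sets from left to right, with the $i$th at distance at least $2^i\#Q_i$ from its neighbours. Let $\Lambda$ be their union, and let $A$ have these simple frequencies. The $i$th set contributes at most $2^{-i}$ to any gap that neither lies inside it nor adjoins it. Hence $\Gamma\le54$, and $A$ is stabilizable with two channels.

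(c) Suppose that $\Lambda$ is split into parts $\Lambda_1,\dots,\Lambda_m$ and that every infinite part is stabilizable with one channel. By an *occurrence* of $Q$ we mean a translate of $Q$ which is the intersection of $\Lambda$ with an interval and meets no finite part. Every $Q\in\mathcal Q$ has an occurrence. We say that a part is *active* in a set if it has at least two points there.

We claim that for every $l\ge0$ there is $Q\in\mathcal Q$ such that at least $l$ parts are active in every occurrence of $Q$. For $l=m+1$ this is a contradiction.

The case $l=0$ is trivial. Suppose that $Q$ works for $l$, and consider an occurrence of $Q[N]$ with $N$ large. We shift the coordinate so that its central block of consecutive integers ends at $0$. Its right-hand pieces are then the sets $Y_k$. Some part $\Lambda_j$ satisfies
$$\sum_{\lambda\in\Lambda_j\cap[-2^N,0]}\frac1{1+|\lambda|}\ge\frac{N\log2}m.\tag{6.3}$$
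For large $N$, this part is active in the occurrence.

Suppose that $\Lambda_j$ is also active in every $Y_k$ with $p\le k<N$. Then (6.2) applies to $\Lambda_j$, with $2D$ in place of $D$ and with marked points $x$ and $x'$ in the convex hulls of $Y_p$ and $Y_{N-1}$. The right side is bounded independently of $N$ and of the occurrence. On the left, for $N\ge p+4$, each $\lambda\in\Lambda_j\cap[-2^N,0]$ contributes at least $2^{-p-5}/(1+|\lambda|)$. This contradicts (6.3) once $N$ exceeds a bound that does not depend on the occurrence.

For such $N$, the part $\Lambda_j$ is therefore not active in some $Y_k$ with $p\le k<N$. That piece is an occurrence of $Q$, so $l$ other parts are active in it. Hence at least $l+1$ parts are active in every occurrence of $Q[N]$, which proves the claim. ∎
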